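\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SPB}{\mathcal{R}_{\alpha}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A short proof of robust signal recovery with the springback penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the recovery theorem of An, Wu, and Yuan for the springback penalty, with the same restricted isometry condition, the same range of the model parameter, and the same constants. The known proof sorts the recovery error, cuts it into blocks, and combines estimates for the blocks. Ours rests on one operation: take any $3s$ nonzero entries of a vector and shrink them by a common amount until one vanishes. This operation does not increase a suitable penalized $\ell_1$ norm, so it suffices to consider sparse vectors, to which the restricted isometry property applies directly. Sparse and nearly sparse signals are both covered, and no tool beyond the triangle and Cauchy--Schwarz inequalities is needed.
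\end{abstract}

\textbf{Keywords.} signal recovery, compressed sensing, springback penalty, restricted isometry property

\section{Introduction}

A basic task in compressed sensing is to estimate a vector $\bar x\in\R^n$ from data
\begin{equation}\label{equ:data}
b=A\bar x+e,\qquad \|e\|_2\le\tau,
\end{equation}
where the matrix $A\in\R^{m\times n}$ and the noise level $\tau\ge0$ are known. Even when $m$ is far below $n$, this can be done for suitable $A$ if $\bar x$ is close to a vector with few nonzero entries. The standard method is basis pursuit (BP), which minimizes $\|x\|_1$ subject to $\|Ax-b\|_2\le\tau$. Its stability under the restricted isometry property (RIP) was proved by Cand\`es, Romberg, and Tao \cite{CRT}.

Since the $\ell_1$ norm biases large entries toward zero, many non-convex replacements have been studied. An, Wu, and Yuan \cite{AWY} introduced the \emph{springback penalty} and the associated model
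\begin{equation}\label{equ:model}
\min_{x\in\R^n}\ \SPB(x):=\|x\|_1-\frac{\alpha}{2}\|x\|_2^2\quad\text{s.t.}\quad\|Ax-b\|_2\le\tau,
\end{equation}
where $\alpha>0$. Their main result \cite[Theorem 4.1]{AWY} bounds the recovery error for an arbitrary signal under the RIP condition of \cite{CRT} and an upper bound on $\alpha$. It contains their result for sparse signals \cite[Theorem 3.1]{AWY}. The proof adapts the block decomposition used for BP in \cite{CRT,CRTV}.

The purpose of this note is to prove that theorem without decomposing the error. Our observation is that moving $3s$ nonzero entries of a vector toward zero by $t$ each lowers its $\ell_1$ norm by $3st$, while displacing it by only $\sqrt{3s}\,t$ in the Euclidean norm. With the constants of \cite{AWY}, the saving pays for the displacement. We may therefore repeat the move until the vector is sparse, and then apply the RIP to the whole error at once.

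Section \ref{sec:prelim} fixes notation and reviews earlier arguments. Section \ref{sec:sparse} proves the shrinking lemma and the theorem for sparse signals, and Section \ref{sec:nearly} treats nearly sparse signals. Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

This section sets out the notation, the related work, and the meaning we give to a solution of \eqref{equ:model}.

\subsection{Notations}

We write $\supp(x)$ for the set of indices of the nonzero entries of $x$, and $\|x\|_0$ for its size. A vector is \emph{$k$-sparse} if $\|x\|_0\le k$. For an index set $\Lambda$, the vector $x_\Lambda$ is obtained from $x$ by setting the entries outside $\Lambda$ to zero. The function $\sgn$ acts entrywise, with $\sgn(0)=0$. Throughout, $s$ is a positive integer, and $\bar x_s$ is obtained from $\bar x$ by keeping $s$ entries of largest magnitude and setting the rest to zero.

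\subsection{A glance at earlier arguments}

The RIP concerns sparse vectors, whereas the recovery error need not be sparse. The classical remedy \cite{CRT,CRTV} is to sort the error, divide it into blocks, and bound each block by the average of the preceding one. This is the method of \cite{AWY}, which contains the only earlier proof of the springback theorem that we know. It is also used in the recent analysis of the penalty $\|x\|_1^2-\eta\|x\|_2^2$ by Yu and Huang \cite{YH}. A second remedy, due to Cai and Zhang \cite{CZ}, writes the small entries of the error as a convex combination of sparse vectors, and leads to sharp RIP conditions for BP. A third is random sparsification, as in Oliveira's transfer principle \cite{O}.

Lemma \ref{lem:shrink} below says that the $\ell_1$ norm plus a multiple of the residual has a sharp minimum at a sparse vector. Statements of this kind are known. Ding and Wang \cite[Proposition 1]{DW} prove one by the block method, with distance measured in $\ell_1$, and that method can also yield our version. Our contribution is the proof, which has two antecedents. Removing one element of the support at a time is familiar from Carath\'eodory's theorem, and the representation in \cite{CZ} is also proved by induction on the support. Moreover, the upper RIP bound is known to limit the support of LASSO-type minimizers; see Foucart, Tadmor, and Zhong \cite{FTZ} and Foucart \cite{F}. In \cite{F}, that sparsity is deduced with the help of a null space inequality proved by blocks. Here the reduction to sparse vectors comes first and yields the inequality. None of these results is used in our proofs.

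\subsection{On the minimizer}\label{sec:minimizer}

The theorems in \cite{AWY} are stated for a minimizer of \eqref{equ:model}. However, if $Aw=0$ for some $w\ne0$, then $\bar x+tw$ is feasible for all $t$, and $\SPB(\bar x+tw)\to-\infty$ as $t\to\infty$. Thus no global minimizer exists when $m<n$. To obtain statements with content in that case, we consider every $\hat x\in\R^n$ such that
\begin{equation}\label{equ:admissible}
\|A\hat x-b\|_2\le\tau\quad\text{and}\quad\SPB(\hat x)\le\SPB(\bar x).
\end{equation}
These are the two properties of the minimizer that the proofs in \cite{AWY} use. They hold for any global minimizer, so our statements include the original ones. They also hold for any minimizer over a subset of the feasible set that contains $\bar x$.

\section{Springback recovery of sparse signals}\label{sec:sparse}

We first recall the RIP and name the constants. We then prove the shrinking lemma and deduce exact and robust recovery.

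\subsection{Restricted isometry basics}

\begin{definition}[\cite{CT}]
The \emph{restricted isometry constant} $\delta_k$ of $A$ is the least $\delta\ge0$ for which every $k$-sparse $u\in\R^n$ satisfies $(1-\delta)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta)\|u\|_2^2$.
\end{definition}

As in \cite{AWY,CRT}, the condition on $A$ is
\begin{equation}\label{equ:RIP}
\delta_{3s}<3(1-\delta_{4s})-1.
\end{equation}
Put $p=\sqrt{1-\delta_{4s}}$, $q=\sqrt{1+\delta_{3s}}$, and
\begin{equation}\label{equ:constants}
K=\frac{\sqrt{3s}+\sqrt{s}}{p+q},\qquad \kappa=\frac{p\sqrt{3s}-q\sqrt{s}}{p+q},\qquad D_1=\frac{\alpha}{2K}.
\end{equation}
Here $D_1$ is the constant of the same name in \cite{AWY}, and the condition imposed there on $\alpha$ reads $\alpha\|\hat x\|_2\le\kappa$. Condition \eqref{equ:RIP} says that $\kappa>0$, and \eqref{equ:constants} gives
\begin{equation}\label{equ:balance}
Kp-\kappa=\sqrt{s},\qquad Kq+\kappa=\sqrt{3s}.
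\end{equation}

\subsection{Recovery guarantee by shrinking}

\begin{lemma}[shrinking]\label{lem:shrink}
Assume \eqref{equ:RIP}, and let $z\in\R^n$ be $s$-sparse. Then, for every $x\in\R^n$,
\begin{equation*}
F(x):=\|x\|_1+K\|A(x-z)\|_2-\kappa\|x-z\|_2\ \ge\ \|z\|_1.
\end{equation*}
\end{lemma}

\begin{proof}
We use induction on $\|x\|_0$. If $\|x\|_0\le3s$, then $x-z$ is $4s$-sparse, so $\|A(x-z)\|_2\ge p\|x-z\|_2$. With $\Lambda=\supp(z)$, \eqref{equ:balance} and the Cauchy--Schwarz inequality give
\begin{equation*}
F(x)\ge\|x\|_1+\sqrt{s}\,\|x-z\|_2\ge\|x_\Lambda\|_1+\|(z-x)_\Lambda\|_1\ge\|z\|_1.
\end{equation*}

Otherwise, choose any $T\subset\supp(x)$ with $|T|=3s$, and put $t=\min_{i\in T}|x_i|$ and $h=t\sgn(x_T)$. Then $\|x-h\|_1=\|x\|_1-3st$, $\|h\|_2=\sqrt{3s}\,t$, and $\|Ah\|_2\le q\|h\|_2$. By the triangle inequality and \eqref{equ:balance},
\begin{equation*}
F(x-h)\le F(x)-3st+(Kq+\kappa)\sqrt{3s}\,t=F(x).
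\end{equation*}
Since $x-h$ has fewer nonzero entries than $x$, the induction hypothesis gives $F(x-h)\ge\|z\|_1$.
\end{proof}

\begin{theorem}[{sparse signals; \cite[Theorem 3.1]{AWY}}]\label{thm:sparse}
Let $b$ be given by \eqref{equ:data} with an $s$-sparse $\bar x$, and assume \eqref{equ:RIP}. If $\hat x$ satisfies \eqref{equ:admissible} and $\alpha\|\hat x\|_2\le\kappa$, then
\begin{equation*}
\|\hat x-\bar x\|_2\le\sqrt{\frac{2}{D_1}\tau}.
\end{equation*}
In particular, $\hat x=\bar x$ if $\tau=0$.
\end{theorem}

\begin{proof}
Put $v=\hat x-\bar x$. By \eqref{equ:data} and \eqref{equ:admissible},
\begin{equation}\label{equ:basic}
\|Av\|_2\le2\tau,\qquad
\|\hat x\|_1-\|\bar x\|_1\le\frac{\alpha}{2}\left(\|\hat x\|_2^2-\|\hat x-v\|_2^2\right)=\alpha\langle\hat x,v\rangle-\frac{\alpha}{2}\|v\|_2^2.
\end{equation}
Hence Lemma \ref{lem:shrink}, with $z=\bar x$ and $x=\hat x$, gives
\begin{equation*}
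\kappa\|v\|_2\le\alpha\langle\hat x,v\rangle-\frac{\alpha}{2}\|v\|_2^2+2K\tau.
\end{equation*}
As $\alpha\langle\hat x,v\rangle\le\alpha\|\hat x\|_2\|v\|_2\le\kappa\|v\|_2$, we obtain $\|v\|_2^2\le4K\tau/\alpha=2\tau/D_1$.
\end{proof}

\subsection{On the proof}

The block proof, even with its algebra compressed, has four stages. It derives a cone inequality between the parts of $v$ on and off the support of $\bar x$. It sorts the second part and partitions it. It compares consecutive blocks and sums the comparisons to bound the tail. Finally, it estimates both $\|Av\|_2$ and $\|v\|_2$ through the leading block, and eliminates that block between the two estimates. Using \cite{CZ} instead would replace the two middle stages by a thresholding step and a representation lemma that needs its own proof.

The proof above has no ordering, partition, tail bound, or elimination. The set $T$ is arbitrary, and each side of the RIP is applied to a single vector. It also accounts for the constants. The sparse case needs $Kp-\kappa\ge\sqrt{s}$, the shrinking step needs $Kq+\kappa\le\sqrt{3s}$, and the threshold $\kappa$ found in \cite{AWY} is the largest number for which some $K$ meets both requirements.

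\begin{remark}
The upper RIP bound was used only for multiples of vectors in $\{0,\pm1\}^n$ with exactly $3s$ nonzero entries. The Euclidean structure of $\R^m$ was not used, so the argument applies to any norm on the measurements for which the two bounds with constants $p$ and $q$ hold.
\end{remark}

\section{Springback recovery of nearly sparse signals}\label{sec:nearly}

For a general signal, we translate $\bar x$ and $\hat x$ by the same vector so that $\bar x$ becomes sparse. This leaves the error unchanged.

\subsection{Recovery guarantee by translation}

\begin{theorem}[{nearly sparse signals; \cite[Theorem 4.1]{AWY}}]\label{thm:nearly}
Let $b$ be given by \eqref{equ:data} with an arbitrary $\bar x\in\R^n$, and assume \eqref{equ:RIP}. If $\hat x$ satisfies \eqref{equ:admissible} and $\alpha\|\hat x\|_2\le\kappa$, then
\begin{equation*}
\|\hat x-\bar x\|_2\le\sqrt{\frac{2}{D_1}\tau+\frac{4}{\alpha}\|\bar x-\bar x_s\|_1}.
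\end{equation*}
\end{theorem}

\begin{proof}
Put $v=\hat x-\bar x$ and $\sigma=\|\bar x-\bar x_s\|_1$. Apply Lemma \ref{lem:shrink} with $z=\bar x_s$ and $x=\bar x_s+v$. Since $\|z\|_1=\|\bar x\|_1-\sigma$ and $\|x\|_1\le\|\hat x\|_1+\sigma$, it gives
\begin{equation}\label{equ:translated}
\kappa\|v\|_2\le\|\hat x\|_1-\|\bar x\|_1+K\|Av\|_2+2\sigma.
\end{equation}
Inserting \eqref{equ:basic}, which did not use sparsity, we get
\begin{equation}\label{equ:master}
\frac{\alpha}{2}\|v\|_2^2+\bigl(\kappa\|v\|_2-\alpha\langle\hat x,v\rangle\bigr)\le2K\tau+2\sigma.
\end{equation}
The term in parentheses is nonnegative because $\alpha\|\hat x\|_2\le\kappa$. Drop it and multiply by $2/\alpha$.
\end{proof}

Keeping the dropped term gives the refined estimates of \cite{AWY} as well.

\begin{proposition}\label{prop:refined}
In Theorem \ref{thm:nearly}, replace the assumption $\alpha\|\hat x\|_2\le\kappa$ by
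$\alpha\langle\hat x,\hat x-\bar x\rangle\le\theta\kappa\|\hat x-\bar x\|_2$ for some $\theta\in[0,1)$. With $c=(1-\theta)\kappa/\alpha$ and $\sigma=\|\bar x-\bar x_s\|_1$, we have
\begin{equation}\label{equ:refined}
\|\hat x-\bar x\|_2\le\sqrt{c^2+\frac{2}{D_1}\tau+\frac{4}{\alpha}\sigma}-c
\qquad\text{and}\qquad
\|\hat x-\bar x\|_2\le\frac{2(K\tau+\sigma)}{(1-\theta)\kappa}.
\end{equation}
\end{proposition}

\begin{proof}
Inequality \eqref{equ:master} was derived without any upper bound on $\alpha$. It now gives
$\|v\|_2^2+2c\|v\|_2\le4(K\tau+\sigma)/\alpha$. Completing the square yields the first bound, and dropping $\|v\|_2^2$ yields the second.
\end{proof}

\subsection{On the stable recovery bounds}

For $\theta=0$, the first bound in \eqref{equ:refined} is that of \cite[Propositions 3.1 and 4.1]{AWY}, where $c$ is written as $D_2/(2D_1)$ with $D_2=\kappa/K$. If $\alpha\|\hat x\|_2<\kappa$, one may take $\theta=\alpha\|\hat x\|_2/\kappa$, a choice that does not involve the unknown signal.

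Inequality \eqref{equ:master} also holds for $\alpha=0$, where it becomes $\|v\|_2\le2(K\tau+\sigma)/\kappa$. This is the stable recovery theorem for BP \cite[Theorem 2]{CRT}, which is thus proved by the same argument.

\begin{remark}
The hypotheses on $\hat x$ can be met by a problem that has a solution. Suppose $\alpha\|\bar x\|_2\le\kappa$, and add the constraint $\alpha\|x\|_2\le\kappa$ to \eqref{equ:model}. The feasible set is then compact and contains $\bar x$. Hence a minimizer exists, and Theorem \ref{thm:nearly} applies to every minimizer.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We proved the exact, robust, and stable recovery guarantees of An, Wu, and Yuan with their original constants, for every feasible point that obeys their condition on $\alpha$ and has penalty at most that of the signal. The upper RIP bound shows that a vector can be shrunk to a sparse one at no cost, and the lower RIP bound settles the sparse case. The springback penalty itself enters only through the expansion of a square in \eqref{equ:basic}.

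\end{document}
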